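\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\bp}{\mathbf p}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\noindent{\large\bf The hole probability for Gaussian random SU(2) polynomials to all orders}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract.} Let $P_{N,r}$ be the probability that a Gaussian random SU(2) polynomial of degree $N$ has no zeros in the disk of radius $r$. We show that the ratio of $P_{N,r}$ to $\prod_{j=1}^N(1+\binom Njr^{2j})^{-1}$ has an asymptotic expansion to all orders, in inverse powers of a parameter comparable to $Nr^2$. The expansion holds as $Nr^2\to\infty$, uniformly for bounded $r$. We find its first two coefficients in closed form. A limiting case is a complete expansion for the hole probability of the flat Gaussian entire function in a large disk.

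\section{Introduction and Notation}

The zeros of a random SU(2) polynomial form a rotation invariant point process on the sphere. A hole is a region that contains none of them. Adapting the method of Sodin and Tsirelson \cite{ST}, Zrebiec \cite{Zr} proved that in degree $N$ a fixed disk is a hole with probability between $e^{-c_2N^2}$ and $e^{-c_1N^2}$. Shiffman, Zelditch and Zrebiec \cite{SZZ} extended such bounds to compact K\"ahler manifolds, and Zeitouni and Zelditch \cite{ZZ} proved a large deviation principle for the zeros on the sphere. Zhu \cite{Zhu} computed the coefficient of $N^2$ for disks. The best error term that we know of is due to Wu and Xie \cite{WX}, who determine the logarithm of the hole probability up to $O(N\log N)$, for smooth domains on any compact Riemann surface.

For the flat Gaussian entire function and a disk of radius $\rho$, the leading term is due to Nishry \cite{Ni}, and Ghosh and Nishry \cite{GN} have an error $O(\rho^2\log^2\rho)$. Exact formulas are known for power series with i.i.d.\ Gaussian coefficients \cite{PV}, also after conditioning on the constant term \cite{FKP}.

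Here we determine the SU(2) hole probability of a disk with a relative error smaller than any prescribed power of the degree. Let
\[
\psi_{\alpha,N}(z)=\sum_{j=0}^N\alpha_j\sqrt{\tbinom Nj}\,z^j,
\]
where the $\alpha_j$ are independent standard complex Gaussians, and let $P_{N,r}$ be the probability that $\psi_{\alpha,N}$ has no zeros in $|z|<r$. Put
\[
\sigma_j^2=\binom Njr^{2j},\qquad \Pi_{N,r}=\prod_{j=1}^N\frac1{1+\sigma_j^2},
\]
with $\sigma_j=0$ for $j>N$. Let $n$ be the largest index with $\sigma_n\ge1$, and set
\[
\nu=n+1,\qquad u=\sigma_n^{-2},\qquad s=\sigma_{n+1}^2,\qquad q=us=\frac{r^2(N-n)}{\nu}.
\]
For bounded $r$ and large $n$, Lemma \ref{var} shows that $\nu$ is comparable to $Nr^2$ and that $(r,u,s)$ lies in
\[
\mathcal D=\{(r,u,s):\ r\ge0,\ \ 0\le u,s\le1,\ \ us\le\tfrac38,\ \ r^2+us\ge\tfrac13\}.
\]

\begin{theorem}\label{main}
There are smooth functions $c_0,c_1,\dots$ on $\mathcal D$ with the following property. For every $r_0>0$ and $K\ge1$ there are $n_0$ and $C$ such that
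\[
\Big|\frac{P_{N,r}}{\Pi_{N,r}}-\sum_{k=0}^{K-1}\frac{c_k(r,u,s)}{\nu^k}\Big|\le\frac C{\nu^K}
\]
for all $N$ and all $0<r\le r_0$ for which $n\ge n_0$.
\end{theorem}

\begin{theorem}\label{coef}
Let $q=us$ and $\displaystyle\zeta=\sum_{i\ge0}\Big(\frac{uq^i}{1+uq^i}-\frac{sq^i}{1+sq^i}\Big)$. Then
\begin{gather*}
c_0=\frac{q+r^2}{1+r^2}\prod_{k\ge1}(1-q^k),\\
\frac{c_1}{c_0}=\frac{(1+q)(r^2+2q-1)}{(q+r^2)^2}+\zeta\Big(1-(q+r^2)\sum_{k\ge1}\frac{kq^{k-1}}{1-q^k}\Big).
\end{gather*}
\end{theorem}

The quantity $\zeta$ is the logarithmic derivative of a Jacobi theta function. For fixed $r\ge1$ we have $n=N$, $s=q=0$ and $u=r^{-2N}$, so
\[
P_{N,r}=\frac{r^2}{1+r^2}\Big(1+\frac{r^2-1}{r^4N}+O(N^{-2})\Big)\Pi_{N,r}.
\]
For fixed $r<1$, Stirling's formula gives $\nu/N\to\beta$ and $q\to(1-\beta)^{1/\beta}$, where $\beta\in(0,1)$ solves $r^{2\beta}=\beta^\beta(1-\beta)^{1-\beta}$. The expansion is uniform across the transition at the hemisphere $r=1$, and also for shrinking disks. We do not claim that the series converges, and we have closed forms only for $c_0$ and $c_1$.

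That the indices with $\sigma_j\ge1$ govern the leading order is already visible in \cite{Ni,Zhu}. To go further we parametrize zero-free polynomials by their Schur parameters. Fam \cite{Fam} computed the volume of the set of real zero-free polynomials. The independent Schur parameters that appear below are those of truncated unitary matrices; see Killip and Kozhan \cite{KK}. We show that the parameters of index above $n$ are small, integrate them out by a change of variables, and expand the law of the remaining ones using their Markov structure.

Throughout, $r\le r_0$ and $n$ is large. Constants may depend on $r_0$ and $K$, and $O(n^{-\infty})$ means $O(n^{-K})$ for every $K$. For a Laurent series $\phi=\sum\phi_jz^j$ we write $[z^j]\phi=\phi_j$ and $\tilde\phi=\sum\bar\phi_jz^{-j}$. Integrals over the unit circle $\T$ use normalized arc length.

\section{Schur coordinates}

Let $\mathcal S_m$ be the set of polynomials $F=1+a_1z+\dots+a_mz^m$ without zeros in the closed unit disk. We use the following classical facts \cite[Chapter 1]{Si}. The recursion
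\begin{equation}\label{sz}
F_0=1,\qquad F_j=F_{j-1}+\gamma_jz^j\tilde F_{j-1}
\end{equation}
gives a bijection $(\gamma_1,\dots,\gamma_m)\mapsto F_m$ from the open unit polydisk onto $\mathcal S_m$. The functions $b_j=z^j\tilde F_j/F_j$ are finite Blaschke products, and
\begin{equation}\label{schur}
F_j=F_{j-1}(1+\gamma_jzb_{j-1}),\qquad b_j=\frac{\bar\gamma_j+zb_{j-1}}{1+\gamma_jzb_{j-1}}.
\end{equation}
Thus $\bar\gamma_j,\bar\gamma_{j-1},\dots$ are the Schur parameters of $b_j$. The first $m$ Schur parameters of a function depend only on its first $m$ Taylor coefficients. By \eqref{schur},
\begin{equation}\label{bj}
|b_j(z)|\le|\gamma_j|+|z|\,|b_{j-1}(z)|\qquad(|z|\le1).
\end{equation}

Step $j$ of \eqref{sz} sets $a_j=\gamma_j$. It acts on $(a_1,\dots,a_{j-1})$ by $a_i\mapsto a_i+\gamma_j\bar a_{j-i}$, a real linear map with determinant $(1-|\gamma_j|^2)^{j-1}$. So Lebesgue measure on $\mathcal S_m$ is
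\begin{equation}\label{leb}
\prod_{j=1}^m(1-|\gamma_j|^2)^{j-1}\,d^2\gamma_j,
\end{equation}
with total mass $\pi^m/m!$. Let $\PP_m$ be the law under which $F_m$ is uniform on $\mathcal S_m$ and $t$ is an independent variable with density $t^me^{-t}/m!$. Under $\PP_m$ the $\gamma_j$ are independent and rotation invariant, with $\PP_m(|\gamma_j|^2>x)=(1-x)^j$.

We also need Boyd's form of Szeg\H o's identity \cite[Section 2.7]{Si}. If $\sup_{|z|<1}|\phi|<1$, and $\phi$ has Schur parameters $\beta_0,\beta_1,\dots$ and $m$th Schur iterate $\phi^{[m]}$, then
\begin{equation}\label{boyd}
\int_\T\log(1-|\phi|^2)=\sum_{i<m}\log(1-|\beta_i|^2)+\int_\T\log(1-|\phi^{[m]}|^2).
\end{equation}
This follows by iterating $1-|\phi|^2=(1-|\beta_0|^2)(1-|\phi^{[1]}|^2)\,|1+\bar\beta_0z\phi^{[1]}|^{-2}$ on $\T$.

\begin{lemma}\label{v}
Let $F=F_M$ and $0\le n<M$, and define $v_j$ by $b_M=\sum_{i\ge0}\bar v_{M-i}z^i$.
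\begin{enumerate}
\item[(i)] For $j>n$ we have $a_j=\sum_{i=0}^{M-j}\bar a_iv_{j+i}$ and $v_j=\sum_{i=0}^{M-j}\overline{[z^i](1/F)}\,a_{j+i}$.
\item[(ii)] The map $(\gamma_j)_{j>n}\mapsto(v_j)_{j>n}$ is injective, with Jacobian $\prod_{j>n}(1-|\gamma_j|^2)^{2(j-n-1)}$.
\item[(iii)] For $j>n$ we have $|\gamma_j|\le\sum_{i=j}^M|v_i|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compare coefficients in $z^M\tilde F=b_MF$. By \eqref{schur}, $v_j$ equals $\gamma_j\prod_{i>j}(1-|\gamma_i|^2)$ plus a function of $\gamma_{j+1},\dots,\gamma_M$. This gives (ii). For (iii) we may assume that the sum is less than $1$. Apply \eqref{boyd} to the Taylor polynomial of $b_M$ of degree $M-j$, which has $\bar\gamma_j$ among its Schur parameters.
\end{proof}

\begin{lemma}\label{tails}
Let $\log F_n=\sum_{k\ge1}g_kz^k$. Under $\PP_n$, the variables $\sqrt k\,g_k$ converge jointly in law to independent standard complex Gaussians. For each $0<\theta<1$, the variables
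\[
\sum_k|g_k|\theta^k\qquad\text{and}\qquad\sqrt{n+1}\sum_k|[z^k]b_n|\,\theta^k
\]
exceed $x$ with probability at most $2e^{-cx^2}$, where $c>0$ depends only on $\theta$.
\end{lemma}

\begin{proof}
We use the character argument of Diaconis and Shahshahani \cite{DS}. Write $F_n=\prod(1-w_iz)$. The $w_i$ have density proportional to $\prod_{i<j}|w_i-w_j|^2$ on the polydisk. The bialternant formula shows that the Schur polynomials in the $w_i$ are orthogonal, with
\[
\E|s_\lambda|^2=\prod_{i=1}^n\frac{n-i+1}{\lambda_i+n-i+1}
\]
if $\lambda$ has at most $n$ parts. These numbers are at most $1$ and tend to $1$. Expand products of the power sums $\sum_i w_i^k=-kg_k$ in Schur polynomials, and use the orthogonality of characters. This gives convergence of all joint moments to the Gaussian ones, together with $\E|\sqrt k\,g_k|^{2j}\le j!$. The first tail bound follows from the triangle inequality for the sub-Gaussian norm.

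The second follows in the same way from \eqref{bj} and Cauchy's estimate on $|z|=\sqrt\theta$, because $\sqrt{n+1}\,\gamma_{n-i}$ has sub-Gaussian norm $O(\sqrt{i+1})$.
\end{proof}

\section{Large deviations of the Schur parameters}

Put $\lambda_j=\sigma_j^{-2}$ and $L=\lceil\log^2n\rceil$. For $1\le j\le N+1$ let
\begin{equation}\label{qj}
q_j=\frac{\sigma_j^2}{\sigma_{j-1}^2}=\frac{r^2(N+1-j)}j=\frac{\nu(q+r^2)}j-r^2 .
\end{equation}

\begin{lemma}\label{var}
We have $q\le e^{-1}+o(1)$, $q+r^2\ge e^{-1}-o(1)$, and $q_j\le q\nu/j$ for $j\ge\nu$. If $n<N$, then $Nr^2<\nu$. Moreover,
\begin{gather*}
\sigma_{n+i}^2\le(2/5)^{i-1}\quad(i\ge1),\qquad\lambda_j\le2^{-L}\quad(L\le j\le n-L),\\
\lambda_{n-i}\le(2/5)^i\quad\text{and}\quad\lambda_i\le(4/\nu)^i\,i!\qquad(0\le i\le L).
\end{gather*}
\end{lemma}

\begin{proof}
The numbers $jq_j$ decrease, so $q_j\le q\nu/j$ for $j\ge\nu$, and $1>\sigma_\nu^2\ge(q\nu)^\nu/\nu!$. Also $1\le\sigma_n^2\le(Nr^2)^n/n!$ and $\nu(q+r^2)=(N+1)r^2$. If $n<N$, then $1>\sigma_\nu^2\ge(Nr^2/\nu)^\nu$. By \eqref{qj}, $q_j\le2/5$ for $j>n-L$ and $q_j\ge\nu/(4j)$ for $j\le L$. The bound in the middle range follows from the log-concavity of $\sigma_j$.
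\end{proof}

In particular $\Pi_0:=\prod_{j=1}^n\lambda_j$ is comparable to $\Pi_{N,r}$. We call an event \emph{negligible} if its probability is $O(n^{-\infty})\Pi_0$.

Let $M=\min(N,n^3)$ and $f=\sum_{j\le M}\alpha_j\sigma_jz^j$. Let $H$ be the event that $F=f/\alpha_0$ belongs to $\mathcal S_M$, and put $t=|\alpha_0|^2$. Given $t$, the coefficients $a_j$ of $F$ are independent Gaussians with variances $1/(t\lambda_j)$. By \eqref{leb}, the law of $(t,F)$ restricted to $H$ is
\begin{equation}\label{law}
\Pi_0\,d\PP_n(t,F_n)\;e^{-t\sum_{j\le n}\lambda_j|a_j|^2}\prod_{j=n+1}^M\frac{t\lambda_j}\pi\,e^{-t\lambda_j|a_j|^2}(1-|\gamma_j|^2)^{j-1}\,d^2\gamma_j .
\end{equation}
Here and below, sums of $\lambda_j|a_j|^2$ start at $j=1$.

\begin{lemma}\label{key}
We have $P_{N,r}=\operatorname{Prob}(H)+O(n^{-\infty})\Pi_0$. There is an absolute constant $R\in(1,1.1]$ such that the part of $H$ on which
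\[
\sum_{i\ge1}|\gamma_{n+i}|R^i>n^{-1/4}
\]
is negligible. So is any part of $H$ defined by an event for $F_n$ of $\PP_n$-probability $O(e^{-\sqrt n})$.
\end{lemma}

\begin{proof}
If $n=N$, everything follows from \eqref{law}. So let $n<N$. Then $\sigma_j^2\le(1+r^2)^N\le e^{Nr^2}\le e^\nu$ for all $j$, and $\Pi_0\ge e^{-n\nu}$.

\emph{Step 1: truncation.} Let $\varepsilon=e^{-n^3/6}$. By Markov's inequality, $\sum_{j>M}\sigma_j|\alpha_j|<\varepsilon$ except with probability $\varepsilon$. The curve $(f-\alpha_0)(\T)$ is independent of $\alpha_0$ and has expected length at most $e^{Cn}$. So it passes within $\varepsilon$ of $-\alpha_0$ with probability at most $\varepsilon e^{Cn}$. Rouch\'e's theorem gives the first assertion.

\emph{Step 2: crude bounds.} Outside a negligible event, $|\alpha_j|\le n^2$ for all $j\le M$. On $H$ we then have
\[
\mathsf h:=\log\max_\T|F|\le\tfrac12Nr^2+C\log n+\tfrac12\log^+(1/t).
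\]
By Carath\'eodory's inequality, the Taylor coefficients $g_k$ of $\log F$ satisfy $|g_k|\le2\mathsf h$. The map $(a_1,\dots,a_n)\mapsto(g_1,\dots,g_n)$ is unipotent triangular, so it preserves volume. Given $t$, the density of $(a_1,\dots,a_n)$ is at most $\Pi_0(t/\pi)^n$. Hence the contribution of $t<n^{-3}$ is at most
\[
\Pi_0\sup_{t<n^{-3}}\big(Ct\,(n+\log(1/t))^2\big)^n\le\Pi_0(C/n)^n.
\]
Let $H'$ be the remaining part of $H$. On it,
\begin{equation}\label{crude}
|a_j|\le n^4\sigma_j,\qquad|g_k|\le Cn,\qquad\mathsf h\le\tfrac12Nr^2+C\log n.
\end{equation}

\emph{Step 3: on $H'$ we have $|\gamma_j|\le e^{-n/20}$ for $j\ge1.99n$.} We may assume $N\ge1.99n$. Then $Nr^2=q\nu N/(N-n)\le0.75n$. Harnack's inequality for $\mathsf h-\log|F|$ gives
\[
|1/F|\le e^{1.6\,\mathsf h}\le n^Ce^{0.6n}\qquad\text{on }|z|=4/9.
\]
For $j\ge1.99n$, Lemma \ref{var} gives $\sqrt{q_j}\le0.432<4/9$ and
\[
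\sigma_j^2\le\prod_{i=\nu+1}^j\frac{q\nu}i\le e^{-(1.99\log1.99-o(1))n}\le e^{-1.36n}.
\]
Cauchy's estimate and Lemma \ref{v}(i) now give $|v_j|\le n^Ce^{-0.08n}$. The claim follows from Lemma \ref{v}(iii).

\emph{Step 4: an estimate with loss $e^{C\log^2n}$.} Let $\Omega=\sum_{j>n}|\gamma_j|^2$. In \eqref{law}, replace the variables $(\gamma_j)_{j>n}$ by $(v_j)_{j>n}$. By Lemma \ref{v}(ii) and Step 3, the powers of $1-|\gamma_j|^2$ combine on $H'$ to
\[
\prod_{j>n}(1-|\gamma_j|^2)^{2n+1-j}\le2e^{-n\Omega/100}.
\]
Use the norm $|v|^2=\sum_{j>n}\lambda_j|v_j|^2$. The shift $(\Sigma v)_j=v_{j+1}$ on vectors indexed by $n<j\le M$ has norm at most $\sqrt{2/5}$. Lemma \ref{v}(i) says that $(a_j)_{j>n}=\exp(\sum\bar g_k\Sigma^k)\,v$.

Round the first $C\log n$ coefficients $g_k$ and discard the others. By \eqref{crude}, this produces a deterministic family of $e^{C\log^2n}$ polynomials $\mathsf G$ in $\Sigma$, without constant term, one of which is always within $n^{-4}$ of $\sum\bar g_k\Sigma^k$. These operators commute, so $|a|^2\ge e^{-2n^{-4}}|e^{\mathsf G}v|^2$ for that $\mathsf G$. Since $\det e^{\mathsf G}=1$, each $\mathsf G$ contributes at most $e^{2Mn^{-4}}\le2$ to the Gaussian integral in $v$. Hence, for every event $\mathcal B$ for $F_n$ and every $x\ge0$,
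\begin{equation}\label{loss}
\operatorname{Prob}(H'\cap\mathcal B\cap\{\Omega\ge x\})\le\Pi_0\,e^{C\log^2n-nx/100}\,\PP_n(\mathcal B).
\end{equation}
This proves the last assertion of the lemma.

\emph{Step 5.} By \eqref{loss} and Lemma \ref{tails}, we may assume that $\Omega\le n^{-0.9}$ and that $|\log F_n|\le C\log n$ on $|z|\le3/4$, with $C$ absolute. On that disk, \eqref{bj} and Young's inequality give $\sum_{j\ge n}|b_j|^2\le C(1+\Omega)$. So $\sum_{j>n}|\gamma_jb_{j-1}|\le C\sqrt\Omega$, and \eqref{schur} gives $|1/F|\le n^C$ there. Since $\sqrt{2/5}<2/3<3/4$, Lemma \ref{v} and \eqref{crude} yield
\[
|\gamma_{n+i}|\le\min\big(n^{-0.45},\ n^C(2/3)^i\big).
\]
A weighted geometric mean of these two bounds gives $|\gamma_{n+i}|\le n^{-0.3}(2/3)^{ci}$ with an absolute $c>0$. Choose $R\in(1,1.1]$ with $R(2/3)^c<1$.
\end{proof}

\section{Second key lemma}

Let $\W$ be the Banach algebra of Laurent series with $\|\phi\|=\sum|\phi_j|R^j<\infty$. Let $\W_+$ and $\W_-$ consist of the series with only positive powers and only nonpositive powers, and let $P_+$ be the projection onto $\W_+$. We study the pair
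\[
h^{(n)}=\log\tilde F_n,\qquad\eta^{(n)}=\sqrt{n+1}\;\tilde b_n
\]
under $\PP_n$. Its values are pairs $h=\sum_{k\ge1}h_kz^{-k}$, $\eta=\sum_{i\ge0}\eta_iz^{-i}$ in $\W_-$.

Call a function $\Phi(h,\eta)$ \emph{tempered} if it is smooth in the real sense and
\[
\|D^p\Phi\|\le C_p(e^{\|h\|}+\|\eta\|)^{C_p}\qquad\text{for all }p\ge0.
\]
A family of such functions is \emph{bounded} if the $C_p$ can be chosen independently of the member. Write $\E_n\Phi=\E\,\Phi(h^{(n)},\eta^{(n)})$. Write $\E_\infty$ for the expectation under which all the $\sqrt k\,h_k$ and $\eta_i$ are independent standard complex Gaussians.

\begin{lemma}\label{chain}
There are linear functionals $\ell_0=\E_\infty,\ell_1,\ell_2,\dots$, each bounded on bounded families, such that for every $K$
\[
\E_n\Phi=\sum_{k<K}\ell_k(\Phi)\,n^{-k}+O(n^{-K}),
\]
uniformly on bounded families of tempered functions.
\end{lemma}

\begin{proof}
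The argument resembles the weak error expansions of Talay and Tubaro \cite{TT}. By Lemma \ref{tails}, all moments of $e^{\|h^{(n)}\|}+\|\eta^{(n)}\|$ are bounded in $n$. This is the case $K=0$.

We may write $\gamma_n=n^{-1/2}Z'$, where $Z'=Z\big((1-e^{-|Z|^2/n})/(|Z|^2/n)\big)^{1/2}$ and $Z$ is a standard complex Gaussian independent of $F_{n-1}$. With $\chi=\overline{Z'}z^{-1}\eta^{(n-1)}/n$, the recursion \eqref{schur} reads
\[
h^{(n)}=h^{(n-1)}+\log(1+\chi),\qquad\eta^{(n)}=\sqrt{1+1/n}\;\frac{Z'+z^{-1}\eta^{(n-1)}}{1+\chi}.
\]
Apply Taylor's formula in $1/n$ on the event $(1+|Z|)(1+\|\eta^{(n-1)}\|)\le\sqrt n$, and the moment bounds off it. For every $K'$ this gives
\begin{equation}\label{step}
\E_n\Phi=\sum_{k<K'}n^{-k}\,\E_{n-1}\mathcal T_k\Phi+O(n^{-K'}),
\end{equation}
where the linear operators $\mathcal T_k$ preserve bounded families and $\mathcal T_0\Phi(h,\eta)=\E\,\Phi(h,Z+z^{-1}\eta)$.

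Assume the lemma for $K$. We prove it for $K+1$. Let $\Phi^\circ(h)$ be the average of $\Phi$ over Gaussian $\eta$. By linearity it suffices to treat two cases.

Suppose first that $\Phi^\circ=0$. Since $\|z^{-i}\|=R^{-i}$, the mean value theorem shows that the functions $R^i\mathcal T_0^i\Phi$, $i\ge0$, form a bounded family. Iterating \eqref{step} $\lfloor n/2\rfloor$ times gives
\[
\E_n\Phi=\sum_{i<\lfloor n/2\rfloor}\sum_{k=1}^K(n-i)^{-k}\,\E_{n-i-1}\mathcal T_k\mathcal T_0^i\Phi+O(n^{-K-1}).
\]
Apply the induction hypothesis to each expectation, and re-expand the powers of $n-i$ and $n-i-1$ in $1/n$. The coefficients and the normalized remainders are bounded by $R^{-i}$ times polynomials in $i$. So we may sum over $i$, and we obtain the expansion to order $K+1$, with no constant term.

Suppose next that $\Phi$ depends only on $h$. Then $\mathcal T_0\Phi=\Phi$, and $\mathcal T_1\Phi=0$ because $\E Z=0$. By \eqref{step} and the induction hypothesis,
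\[
\E_n\Phi-\E_{n-1}\Phi=\sum_{k=2}^{K+1}d_kn^{-k}+O(n^{-K-2})
\]
for some numbers $d_k$ depending linearly on $\Phi$. Lemma \ref{tails} gives $\E_n\Phi\to\E_\infty\Phi$. Summing the differences from $n+1$ to infinity, by the Euler--Maclaurin formula, completes the induction.
\end{proof}

For Theorem \ref{coef} we need $\ell_1$ explicitly.

\begin{lemma}\label{first}
Let $\Phi$ be tempered and depend only on $h$ and $\eta'=\sum_{i<m}\eta_iz^{-i}$. Then
\[
\ell_1(\Phi)=\E_\infty[\Phi W]-\sum_{k\ge1}\E_\infty\big[\Phi\,k(k|h_k|^2-1)\big],
\]
where
\[
W=-\frac12\int_\T\big(|\eta'|^4-4m|\eta'|^2+2m^2\big)-\sum_{i<m}i(|\eta_i|^2-1)+2\re\sum_{k\ge1}kh_k\sum_{i+k<m}\eta_i\bar\eta_{i+k}.
\]
On a bounded family, the $k$th term of the series for $\ell_1$ is $O(R^{-2k})$.
\end{lemma}

\begin{proof}
Write $\partial_k=\partial/\partial h_k$. The recursion gives, in every $L^p$,
\[
h^{(n)}=h^{(n-m)}+\frac1n\sum_{i<m}\sum_{k\ge1}\bar\eta_i\eta_{i+k}z^{-k}+O(n^{-2}),\qquad\eta=\eta^{(n)}.
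\]
So replacing $h^{(n)}$ by $h^{(n-m)}$ changes $\ell_1$ by the $\E_\infty$-mean of $\sum_{i<m,\,k}(\bar\eta_i\eta_{i+k}\partial_k+\eta_i\bar\eta_{i+k}\bar\partial_k)\Phi$. The terms with $i+k\ge m$ have mean zero. Gaussian integration by parts turns the others into the last term of $W$.

Now $h^{(n-m)}$ and $\eta'$ are independent, so the corrections to their two laws add. For a function of $h$ alone, rotation invariance of $Z$ gives $\mathcal T_2=\sum_{k,l}\eta_{k-1}\bar\eta_{l-1}\partial_k\bar\partial_l$. The proof of Lemma \ref{chain} then gives $\ell_1=-\sum_k\E_\infty\partial_k\bar\partial_k$. Integrating by parts, we get the series in the statement. Its $k$th term is $O(R^{-2k})$ because $\|z^{-k}\|=R^{-k}$.

By \eqref{leb} and Lemma \ref{v}(ii), the density of $\eta'$ is proportional to $\prod_{i<m}(1-|\gamma_{n-i}|^2)^{n+1-2m+i}$. Let $\phi=(n+1)^{-1/2}\tilde\eta'$ be the corresponding Taylor polynomial of $b_n$. The iterate $\phi^{[m]}$ is an odd analytic function of small $\phi$, with zero linear part, so it is of third order. Hence \eqref{boyd} gives
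\[
-\sum_{i<m}\log(1-|\gamma_{n-i}|^2)=\int_\T|\phi|^2+\frac12\int_\T|\phi|^4+O(\sup|\phi|^6).
\]
The density of $\eta'$ is therefore the Gaussian one times
\[
1-\frac1n\Big(\frac12\int_\T|\eta'|^4+\sum_{i<m}(i-2m)|\eta_i|^2+\text{const}\Big)+\cdots,
\]
with an error that contributes $O(n^{-2})$. The constant is fixed by the total mass. This gives the first two terms of $W$.
\end{proof}

\section{Integrating out the tail}

Write $y=\sum_{i\ge1}\gamma_{n+i}z^i$, $b=\tilde b_n$ and $h=h^{(n)}$. Iterating \eqref{sz} gives $F=AF_n+Bz^n\tilde F_n$. Here $A$ and $B$ are the sums, over even $p\ge0$ and odd $p$ respectively, of
\begin{equation}\label{nl}
\sum_{i_1>\dots>i_p\ge1}y_{i_1}\bar y_{i_2}y_{i_3}\cdots\;z^{i_1-i_2+i_3-\cdots}.
\end{equation}
This is the nonlinear Fourier series of \cite{TaoT}. Consequently
\begin{equation}\label{AB}
z^{-n}F=e^h(B+Ab),\qquad\tilde F=e^h(\tilde A+\tilde Bb).
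\end{equation}
Put $w=P_+(B+Ab)$. Since $e^h\in\W_-$,
\begin{equation}\label{aw}
\sum_{i\ge1}a_{n+i}z^i=P_+(e^hw).
\end{equation}
For fixed $F_n$, the right side is a unipotent linear function of $w$.

Below, \emph{analytic} means bounded and holomorphic on a ball about $0$, once the conjugated coefficients are treated as independent variables.

\begin{lemma}\label{jac}
There is $\delta_0>0$ with the following properties. For $\|b\|<\delta_0$, the map $y\mapsto w$ is injective on $\|y\|<2\delta_0$. It has an analytic inverse $y=Y(w,b)$ on $\|w\|<\delta_0$, with $Y=w+O(\|w\|^2)$. Both maps preserve the polynomials of degree at most $d$, for each $d$. The Jacobian of $y\mapsto w$ on these polynomials is $e^{J(y,b)}$, where $J$ is analytic, does not depend on $d$, and satisfies $J(0,b)=0$.
\end{lemma}

\begin{proof}
For $p\ge1$ the exponent in \eqref{nl} lies in $[1,i_1]$, and for $p\ge2$ it is less than $i_1$. So \eqref{nl} has norm at most $\|y\|^p$. Also $w-y$ involves only terms with $p\ge2$, and has degree less than that of $y$. The contraction principle gives the statements about $Y$.

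On polynomials of degree at most $d$, write the derivative as $I+E_1+E_2$. Here $E_1$ comes from differentiating the first factor in \eqref{nl}, and $E_2$ from the other factors. The operator $E_1$ strictly lowers degrees, so $\det(I+E_1)=1$, and $\|E_1\|\le C\|y\|$.

The operator $E_2$ sends $z^i$, and the conjugate direction, to a vector of norm at most $C\|y\|$. Indeed, the weight of each monomial is at most $R^{i_1}$, which is absorbed by $|y_{i_1}|$. The $i$th coordinate functional has norm $R^{-i}$. So $E_2$ has nuclear norm at most $C\|y\|\sum_iR^{-i}$. Expanding in traces,
\[
|\log\det(I+E_1+E_2)|=|\log\det(I+(I+E_1)^{-1}E_2)|\le C\|y\|,
\]
uniformly in $d$ and on the complexified ball.

In degree $d$ we have $w_d=y_d$. So at points with $y_d=0$ the determinant equals the one in degree $d-1$. This defines a single bounded function $J$ on polynomials $y$, holomorphic on each finite-dimensional slice. By Cauchy's estimates it extends analytically to a ball of $\W_+$.
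\end{proof}

We now separate the variances from the large parameter. Let $\bp$ be a triple of sequences $(s_i)_{i\ge1}$, $(u_i)_{i\ge0}$, $(\kappa_i)_{i\ge1}$, with norm $\sup_i2^i(|s_i|+|u_i|+|\kappa_i|)$. Let $\mathcal C$ be the cone of nonnegative triples of finite norm. The triple that belongs to $(N,r)$ is
\begin{equation}\label{p}
s_i=\sigma_{n+i}^2\ \ (i\le M-n),\qquad u_i=\lambda_{n-i},\ \ \kappa_i=\nu\lambda_i\ \ (i\le L),
\end{equation}
with all other entries zero. By Lemma \ref{var} its norm is bounded.

For $\bp\in\mathcal C$, let $\xi\in\W_+$ have independent complex Gaussian coefficients with variances $s_i$, independent of $(t,F_n)$. Put $\epsilon=\nu^{-1/2}$, $t=\nu(1+\epsilon\tau)$ and $\eta=\eta^{(n)}$. Define
\[
b=\epsilon\eta,\qquad w=\epsilon(1+\epsilon\tau)^{-1/2}P_+(e^{-h}\xi),\qquad y=Y(w,b),
\]
and, with $A$ and $B$ evaluated at $y$,
\begin{multline*}
V=(1+\epsilon\tau)\sum_i\Big(\kappa_i\big|[z^{-i}]e^h(\tilde A+\tilde Bb)\big|^2+u_i\,\epsilon^{-2}\big|[z^{-i}]e^h(B+Ab)\big|^2\Big)\\
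-\sum_{i\ge1}(\epsilon^{-2}+i-2)\log(1-|y_i|^2)+J(y,b).
\end{multline*}
Let $S=e^{\|h\|}+\|\eta\|+\|\xi\|+|\tau|$ and $G=\{S\le n^{1/30}\}$. All moments of $S$ are bounded when $\bp$ is bounded, so $G$ fails with probability $O(n^{-\infty})$. On $G$ we have $\|w\|\le2\epsilon S^2$, so $V$ is well defined and bounded below. Set
\[
Q_n(\bp)=\prod_i(1+s_i)\prod_i(1+u_i)\prod_i(1+\kappa_i/\nu)\cdot\E[1_Ge^{-V}].
\]

\begin{proposition}\label{Q}
\textup{(i)} For the triple \eqref{p}, $P_{N,r}/\Pi_{N,r}=Q_n(\bp)+O(n^{-\infty})$.

\textup{(ii)} Uniformly on bounded subsets of $\mathcal C$,
\[
Q_n(\bp)=\sum_{k<K}C_k(\bp)\nu^{-k}+O(\nu^{-K}).
\]
The functions $C_k$ are smooth on $\mathcal C$, and each of their derivatives is bounded on bounded sets.
\end{proposition}

\begin{proof}
(i) By Lemmas \ref{tails} and \ref{key}, we may restrict \eqref{law} to the region where $\|y\|\le n^{-1/4}$ and $\|b\|<\delta_0$. There we change variables from $y$ to $w$, and then to $\xi=\sqrt t\,P_+(e^hw)$. By \eqref{aw}, the Gaussian factors with $j>n$ become exactly the law of $\xi$. By \eqref{AB} and Lemma \ref{jac}, the remaining factor is
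\[
\exp\Big(-V-t\sum_{L<j<n-L}\lambda_j|a_j|^2\Big).
\]
This is bounded, and the image of the region contains $G$. So we may restrict to $G$.

On $G$ we have $t\le2\nu$, and $|F|\le2|F_n|$ on $\T$ by \eqref{schur}. Also $\E\int_\T|F_n|^2=\prod_{j\le n}(1+\frac1{j+1})\le n$. Dropping the middle sum therefore costs $O(n^22^{-L})=O(n^{-\infty})$. Finally, $\Pi_0/\Pi_{N,r}$ equals the product in the definition of $Q_n$ up to $O(n^{-\infty})$.

(ii) Fix a point $(h,\eta,\xi,\tau)$ of $G$, and let $\epsilon$ vary in $[0,\nu^{-1/2}]$. The analytic functions $y$ and $B+Ab$ of $(w,b)$ vanish at the origin, so the singularities of $V$ at $\epsilon=0$ are removable. The sums over $i$ converge because $R^2<2$. By Cauchy's estimates, every $\epsilon$-derivative of $V$ is bounded by a power of $S$. Since $V\ge-C$, Taylor's formula gives
\[
e^{-V}=\sum_{k<2K}\epsilon^k\Phi_k+O(\epsilon^{2K}S^{C}).
\]
Each $\Phi_k$ is $e^{-V_0}$ times a continuous polynomial in $\bp,e^{\pm h},\eta,\xi,\tau$, where, with $w_0=P_+(e^{-h}\xi)$,
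\begin{equation}\label{V0}
V_0=\sum_i\kappa_i\big|[z^{-i}]e^h\big|^2+\sum_iu_i\big|[z^{-i}]e^h(w_0+\eta)\big|^2+\sum_i|[z^i]w_0|^2\ \ge0.
\end{equation}
Thus all derivatives of $\Phi_k$ are bounded by powers of $S$, and the indicator of $G$ may be removed.

The substitution $(\epsilon,\tau)\mapsto(-\epsilon,-\tau)$ changes the signs of $w$, $b$, $y$ and $B$, and leaves $V$ unchanged. So $\Phi_k$ has parity $(-1)^k$ in $\tau$. The moment $\E\tau^j$ is a polynomial in $\epsilon$ of parity $(-1)^j$. Averaging over $\tau$ therefore leaves only even powers of $\epsilon$. Averaging over $\xi$ then leaves tempered functions of $(h,\eta)$, and Lemma \ref{chain} gives the expansion.

It remains to check smoothness in the variances $s_i$. Along a segment in $\mathcal C$, differentiating a Gaussian average in $s_i$ amounts to applying $\partial^2/\partial\xi_i\partial\bar\xi_i$ to the integrand. This is bounded by $R^{2i}$ times the norm of the second derivative, and $\sum2^{-i}R^{2i}<\infty$. So the $\xi$-averages have Taylor expansions of every order in $\bp$, whose coefficients and normalized remainders form bounded families. Now apply the functionals $\ell_k$.
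\end{proof}

\section{A Toeplitz computation}

Fix $u,s\in(0,1]$ with $q=us\le3/8$. For $j\in\mathbb Z$ and $k\ge1$ put
\[
\hat\lambda_j=uq^{-j},\qquad\theta_j=\frac{\hat\lambda_j}{1+\hat\lambda_j},\qquad\omega_k=\frac{q^k}{1-q^k}.
\]
Then $\zeta=\sum_j(\theta_j-1_{j>0})$. Work on the span of the orthonormal vectors $z^j$, $|j|\le d$. Let $\Lambda=\operatorname{diag}(\hat\lambda_j)$, and let $T$ be the compression of multiplication by $e^h$, a unipotent triangular matrix. Define
\[
X=T^*\Lambda T,\qquad\Delta=X(I+X)^{-1},\qquad\Delta'=(T^*)^{-1}\Delta T^*,\qquad\Gamma=\Delta-P_+ ,
\]
and
\begin{gather*}
\rho_k=\sum_j\Delta_{j+k,j},\qquad\zeta_d=\tr\Gamma,\qquad Z_d=\sum_j\frac{j(j-1)}2(\theta_j-\Delta'_{jj}),\\
G_d=-\sum_jj\Gamma_{jj}-\frac12\big(\zeta_d^2-\zeta_d+\tr(\Delta-\Delta^2)\big).
\end{gather*}

\begin{lemma}\label{toep}
For every $h$ and $k\ge1$, as $d\to\infty$,
\begin{gather*}
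\rho_k\to k\omega_k\bar h_k,\qquad\zeta_d\to\zeta,\qquad\log\frac{\det(I+X)}{\det(I+\Lambda)}\to\sum_kk\omega_k|h_k|^2,\\
G_d\to\sum_kk\omega_k+\sum_kk^2\omega_k^2|h_k|^2,\qquad Z_d\to-\zeta\sum_kk^2\omega_k(1+\omega_k)|h_k|^2+Z^{(3)}(h),
\end{gather*}
where $Z^{(3)}$ is a continuous real cubic form. Uniformly in $d$, the quantities $\zeta_d$, $G_d$, $Z_d$ and $k^{-1}q^{-k/4}\rho_k$ are $O(e^{C\|h\|})$.
\end{lemma}

\begin{proof}
\emph{Bounds.} We have $|[z^{-k}]e^{\pm h}|\le e^{\|h\|}R^k$. From $\Delta\le X$ and $I-\Delta\le X^{-1}$ we get
\[
\Delta_{jj}\le Ce^{2\|h\|}q^{-j},\qquad(I-\Delta)_{jj}\le Ce^{2\|h\|}q^j.
\]
Both $\Delta$ and $I-\Delta$ are positive contractions. The Cauchy--Schwarz inequality for their off-diagonal entries therefore gives
\begin{equation}\label{dom}
|\Gamma_{ij}|\le Ce^{2\|h\|}q^{(|i|+|j|)/4}.
\end{equation}
By triangularity, $\Delta'_{jj}=1_{j>0}+((T^*)^{-1}\Gamma T^*)_{jj}$. Since $Rq^{1/4}<1$, \eqref{dom} gives the stated bounds and dominates all the sums involved.

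Let $\mathsf H$ be the compression of multiplication by a variation of $h$. The corresponding derivative of $\Delta$ is $\Delta\mathsf H(I-\Delta)$ plus its adjoint. By \eqref{dom}, each entry of $\Delta$ is thus locally Lipschitz in $h$, uniformly in $d$. So it suffices to find the limits when $h$ is a polynomial in $z^{-1}$.

\emph{The limit of $\Delta$.} On Laurent series that converge in $\mathbb C\setminus\{0\}$, the untruncated operator $\Lambda$ is $x(z)\mapsto u\,x(z/q)$. Put
\[
\varphi=\sum_k\omega_k(h_kz^{-k}-\bar h_kz^k).
\]
Then $\varphi(z)-\varphi(z/q)=\tilde h(z)+h(z/q)$. Hence the untruncated version of $X$ is
\[
X_\infty=e^{\tilde h}\Lambda e^h=e^\varphi\Lambda e^{-\varphi}.
\]
Multiplication by $e^\varphi$ is unitary on $L^2(\T)$. For such series $x$ we have $Xx\to X_\infty x$ in $L^2$, while $\|(I+X)^{-1}\|\le1$, and $I+X_\infty$ maps the space of these series onto itself. Therefore, entrywise,
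\[
\Delta\to e^\varphi\Theta e^{-\varphi},\qquad\Delta'\to e^{\varphi-\tilde h}\Theta e^{-(\varphi-\tilde h)},\qquad\text{where }\Theta=\operatorname{diag}(\theta_j).
\]

\emph{Diagonal sums.} Let $U_m=[z^m]e^\varphi$. Using $\sum_mU_{m+k}\bar U_m=0$ and $\sum_j(\theta_j-\theta_{j-m})=m$, we find
\[
\rho_k\to-\sum_mm\,U_{m+k}\bar U_m=-[z^k](z\varphi')=k\omega_k\bar h_k .
\]
The same computation with $k=0$ gives $\zeta_d\to\zeta$. If $h$ is replaced by $xh$ with $0\le x\le1$, the $x$-derivative of $\log\det(I+X)$ is $2\re\sum_kh_k\rho_k(xh)$. Integrating in $x$ gives the limit of the determinant.

Let $\delta$ be a polynomial of degree at most two. The numbers $\theta_j-\theta_{j-1}$ form a probability distribution with mean $1-\zeta$. It follows that $\sum_j\delta(j)(\theta_j-\theta_{j-m})$ is the polynomial in $m$ with no constant term, with quadratic coefficient $\frac12\delta'(\frac12-\zeta)$ and cubic coefficient $\delta''/6$. For a Laurent polynomial $\chi$,
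\[
\sum_mm^p\,[z^m]e^\chi\,[z^{-m}]e^{-\chi}=\int_\T(z\chi')^p\qquad(p=1,2,3),
\]
and this vanishes for $p=1$. Hence
\begin{equation}\label{anom}
\sum_j\delta(j)\big(\theta_j-(e^\chi\Theta e^{-\chi})_{jj}\big)=\frac12\,\delta'\big(\tfrac12-\zeta\big)\int_\T(z\chi')^2+\frac{\delta''}6\int_\T(z\chi')^3.
\end{equation}
Taking $\chi=\varphi-\tilde h$ and $\delta(j)=j(j-1)/2$ gives the limit of $Z_d$. Taking $\chi=\varphi$ and $\delta(j)=j$ gives
\[
-\sum_jj\Gamma_{jj}\to\mu+\sum_kk^2\omega_k^2|h_k|^2,\qquad\text{where }\mu=-\sum_jj(\theta_j-1_{j>0}).
\]
By unitarity, $\tr(\Delta-\Delta^2)\to\wp:=\sum_j\theta_j(1-\theta_j)$.

Finally, Jacobi's triple product formula states that
\[
\vartheta:=\prod_{i\ge0}(1+uq^i)(1+q^{i+1}/u)=\prod_{k\ge1}(1-q^k)^{-1}\sum_{m\in\mathbb Z}u^mq^{m(m-1)/2}.
\]
From the product, $\zeta=u\partial_u\log\vartheta$, $\wp=(u\partial_u)^2\log\vartheta$ and $\mu=q\partial_q\log\vartheta$. From the sum, $\mu=\sum_kk\omega_k+\frac12(\zeta^2-\zeta+\wp)$. This gives the limit of $G_d$.
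\end{proof}

\section{Main Results}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{qj}, the entries of \eqref{p} with $i\le L$ are
\begin{gather*}
s_i=s\prod_{j=1}^{i-1}\frac{q-r^2j/\nu}{1+j/\nu},\qquad u_i=u\prod_{j=1}^i\frac{q+r^2j/\nu}{1-j/\nu},\\
\kappa_i=\nu^{1-i}\prod_{j=1}^i\frac j{q+r^2-r^2j/\nu}.
\end{gather*}
The formula for $s_i$ correctly gives zero when $n+i>N$.

The first two expressions are holomorphic in $1/\nu$ on a disk of radius $c/(i+1)$, and are bounded there by $C(0.45)^i$. The same holds for $(r,u,s)$ in a small complex neighborhood of $\mathcal D\cap\{r\le r_0\}$. So their $k$th Taylor coefficients and normalized remainders are $O((i+1)^k(0.45)^i)$. By Lemma \ref{var}, the entries with $i>L$ contribute $O(n^{-\infty})$ to the norm, and the $\kappa_i$ with $i>K$ contribute $O(\nu^{-K})$. Thus, in norm,
\[
\bp=\sum_{k<K}\nu^{-k}\bp^k+O(\nu^{-K}),
\]
where the $\bp^k$ are smooth functions of $(r,u,s)$ and $\bp^0\in\mathcal C$. Insert this in Proposition \ref{Q}, and apply Taylor's formula to each $C_k$ on the segment from $\bp^0$ to $\bp$. Collecting powers of $1/\nu$ proves the theorem.
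\end{proof}

\begin{proof}[Proof of Theorem \ref{coef}]
By continuity we may assume $u,s>0$. Put $\kappa=1/(q+r^2)$. The preceding proof gives
\[
c_0=C_0(\bp^0),\qquad c_1=C_1(\bp^0)+DC_0(\bp^0)\bp^1.
\]
To first order, the triple $\bp^0+\bp^1/\nu$ corresponds to
\begin{equation}\label{prof}
\lambda_{n+j}=\hat\lambda_j\Big(1+\frac{j(j-1)}{2\kappa q\nu}\Big),\qquad\nu\lambda_1=\kappa+\frac{\kappa^2r^2}\nu,\qquad\nu\lambda_2=\frac{2\kappa^2}\nu .
\end{equation}
Set the entries of $\bp^0$ and $\bp^1$ with index $i>d$ equal to zero. The truncated triples converge in norm as $d\to\infty$. So we may compute $c_0$ and $c_1$ for fixed $d$, and then pass to the limit.

\emph{Fixed $d$.} Put $M=n+d$ and $\nu'=\nu+d$. Undo the change of variables in Proposition \ref{Q}, and combine the last $d$ factors of \eqref{law} with $\PP_n$. The region left out has $\PP_M$-probability $O(n^{-\infty})$. This gives
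\[
Q_n=\Big(1+\frac\kappa\nu\Big)\prod_{|j|\le d}(1+\lambda_{n+j})\cdot\E_{\PP_M}\exp\Big(-t\sum_j\lambda_j|a_j|^2\Big)+O(\nu^{-2}),
\]
where only $\lambda_1$, $\lambda_2$ and the $\lambda_{n+j}$ with $|j|\le d$ are nonzero.

Now let $h=h^{(M)}$ and $x_j=\eta^{(M)}_{d-j}$ for $|j|\le d$. Then
\[
\sqrt{\nu'}\,a_{n+j}=(Tx)_j,\qquad\bar a_1=h_1,\qquad\bar a_2=h_2+h_1^2/2.
\]
Put $\mathcal E=\langle Xx,x\rangle+\kappa|h_1|^2$. The exponent is $-t\mathcal E/\nu'$ plus terms of order $1/\nu$, and the average over $t$ gives
\[
(1+\mathcal E/\nu')^{-\nu'}=e^{-\mathcal E}\big(1+\mathcal E^2/(2\nu)+\cdots\big).
\]
We apply Lemmas \ref{chain} and \ref{first} at the index $M$, with $m=2d+1$. Integrating $\det(I+\Lambda)e^{-\mathcal E}$ over standard Gaussian $x$ gives
\[
\Psi_d(h)=e^{-\kappa|h_1|^2}\,\frac{\det(I+\Lambda)}{\det(I+X)}.
\]
Under the weight $e^{-\mathcal E}$, the vector $x$ is Gaussian with covariance $I-\Delta$. So $\langle Xx,x\rangle$ has mean $\tr\Delta$ and variance $\tr\Delta^2$, and $\hat\lambda_j|(Tx)_j|^2$ has mean $\Delta'_{jj}$. By Wick's formula, $W$ has mean
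\[
-(\tr\Delta)^2-2\sum_{k\ge1}|\rho_k|^2+\sum_j(d-j)\Delta_{jj}-2\re\sum_{k\ge1}kh_k\rho_k .
\]
The constant term of $Q_n$ is therefore $\E_\infty\Psi_d$. Its coefficient of $1/\nu$ is
\begin{equation}\label{c1d}
\E_\infty[\Psi_dY_d]-\sum_k\E_\infty\big[\Psi_d\,k(k|h_k|^2-1)\big],
\end{equation}
where, by \eqref{prof},
\begin{align*}
Y_d={}&\kappa+\frac{Z_d}{\kappa q}-(d\kappa+\kappa^2r^2)|h_1|^2-2\kappa^2|h_2+h_1^2/2|^2+\tfrac12(\tr\Delta+\kappa|h_1|^2)^2+\tfrac12\tr\Delta^2\\
&-(\tr\Delta)^2+\sum_j(d-j)\Delta_{jj}-2\sum_{k\ge1}\big(|\rho_k|^2+k\re h_k\rho_k\big).
\end{align*}
Substitute $\tr\Delta=d+\zeta_d$ and $\sum_j(d-j)\Delta_{jj}=\frac12d(d-1)+d\zeta_d-\sum_jj\Gamma_{jj}$. All terms that grow with $d$ cancel, leaving
\begin{align*}
Y_d={}&\kappa+\frac{Z_d}{\kappa q}+(\kappa\zeta_d-\kappa^2r^2)|h_1|^2+\tfrac12\kappa^2|h_1|^4-2\kappa^2|h_2+h_1^2/2|^2\\
&+G_d-2\sum_{k\ge1}\big(|\rho_k|^2+k\re h_k\rho_k\big).
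\end{align*}

\emph{The limit $d\to\infty$.} Up to a bounded constant factor, $\Psi_d$ is the average over $\xi$ and Gaussian $\eta$ of $e^{-V_0}$, with $V_0$ as in \eqref{V0} for the truncated $\bp^0$. So the $\Psi_d$ form a bounded family. Lemmas \ref{first} and \ref{toep} then justify dominated convergence in \eqref{c1d}, and
\[
\Psi_d\to\Psi=\exp\Big(-\kappa|h_1|^2-\sum_kk\omega_k|h_k|^2\Big).
\]
Since $1+\omega_k=(1-q^k)^{-1}$ and $1+\kappa(1-q)=(1+r^2)/(q+r^2)$,
\[
c_0=\E_\infty\Psi=\frac1{1+\omega_1+\kappa}\prod_{k\ge2}(1-q^k)=\frac{q+r^2}{1+r^2}\prod_{k\ge1}(1-q^k).
\]

Let $\langle\cdot\rangle$ denote expectation with the weight $\Psi/c_0$. The $h_k$ are still independent centered complex Gaussians. The numbers $m_k=k(1+\omega_k)\langle|h_k|^2\rangle$ are
\[
m_1=\frac{q+r^2}{1+r^2},\qquad m_k=1\quad(k\ge2),
\]
and $\langle Z^{(3)}\rangle=0$ by symmetry. We collect the terms of \eqref{c1d}, divided by $c_0$, in three groups.

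The last line of $Y_d$ and the series in \eqref{c1d} give
\[
\sum_k\Big(k(1+\omega_k)-k^2(1+\omega_k)^2\langle|h_k|^2\rangle\Big)=\frac{1-m_1}{1-q}=\frac1{1+r^2}.
\]
The terms containing $\zeta$ give
\[
\zeta\Big(\kappa(1-q)m_1-\frac1{\kappa q}\sum_kk\omega_km_k\Big)=\zeta\Big(1-\frac{q+r^2}q\sum_kk\omega_k\Big).
\]
In the remaining terms the moments $\langle|h_1|^4\rangle$ cancel, and we get
\[
\kappa-\frac{\kappa r^2(1-q)}{1+r^2}-\kappa^2(1-q^2).
\]
The first and third groups add up to $\kappa(1+q)-\kappa^2(1-q^2)=\kappa^2(1+q)(r^2+2q-1)$. This is the stated formula for $c_1/c_0$.
\end{proof}

\section{Generalization to the flat case}

Because Theorem \ref{main} is uniform in $N$, it also covers the entire function studied in \cite{ST,Ni,GN}.

\begin{theorem}
Let $P(\rho)$ be the probability that $\sum_{j\ge0}\alpha_jz^j/\sqrt{j!}$ has no zeros in $|z|<\rho$. Let $n$ be the largest integer with $\rho^{2n}>n!$, and put $\nu=n+1$. For every $K$, as $\rho\to\infty$,
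\[
P(\rho)\prod_{j\ge1}\Big(1+\frac{\rho^{2j}}{j!}\Big)=\sum_{k<K}c_k\Big(0,\frac{n!}{\rho^{2n}},\frac{\rho^{2\nu}}{\nu!}\Big)\,\nu^{-k}+O(\nu^{-K}),
\]
where $c_0$ and $c_1$ are given by Theorem \ref{coef} with $r=0$ and $q=\rho^2/\nu$.
\end{theorem}

\begin{proof}
Fix a large $\rho$, take $r=\rho/\sqrt N$, and let $N\to\infty$. Almost surely $\psi_{\alpha,N}(z/\sqrt N)$ converges locally uniformly to the entire function, which has no zeros on $|z|=\rho$. By Hurwitz's theorem, $P_{N,r}\to P(\rho)$.

The variances $\sigma_j^2$ increase to $\rho^{2j}/j!$, strictly for $j\ge2$. So the index $n$ of Theorem \ref{main} eventually equals the one above, and $u$, $s$ and $\Pi_{N,r}$ converge to the corresponding quantities. Now pass to the limit in Theorem \ref{main}, with $r_0=1$.
\end{proof}

\end{document}
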